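# One-Step Adjoint Methods in Asynchronously Stable Networks: Convergence Independent of the Update Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract—** The one-step adjoint method optimizes the equilibrium of a network by running state, adjoint and parameter iterations side by side. Flynn proved gradient convergence for a contraction under one synchronous update pattern. We prove it when the nodes update in any order and with unbounded delays, provided old values eventually stop being used. Contraction is replaced by local stability: with the parameter frozen, the network must return to equilibrium geometrically under every pattern, uniformly in the parameter. We also assume bounded derivatives, a cost bounded from below, a start near equilibrium, and step-sizes that are balanced across blocks, non-summable, and small in total over each round. For linear networks with adjustable biases, the stability assumption is necessary as well as sufficient. For contracting networks with bounded delays, our step-size has the optimal order in the contraction rate and the delay.

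## I. INTRODUCTION

The nodes of a large network seldom share a clock. They compute at different speeds, using whatever values have reached them. We study whether such a network can optimize its own equilibrium.

Let $x^*(w)$ be an equilibrium of the dynamics $x\leftarrow f(x,w)$, let $e$ be a cost on states, and put $E=e\circ x^*$. Write $A=\partial f/\partial x$, $B=\partial f/\partial w$ and $g=\nabla e$. Then $\nabla E=B^Ty^*$, where the adjoint vector solves $y^*=A^Ty^*+g$ at the equilibrium. The one-step method makes one pass through each equation per parameter change:

$$
\begin{aligned}
x^{k+1}&=f(x^k,w^k),\\
y^{k+1}&=A(x^k,w^k)^Ty^k+g(x^k),\\
w^{k+1}&=w^k-\epsilon B(x^{k+1},w^k)^Ty^{k+1}.
\end{aligned}\tag{1}
$$

Flynn [1, Theorem 4.5] showed that $E(w^k)$ converges and $\nabla E(w^k)\to0$. His hypotheses are uniform contraction of $f$, bounded derivatives, a cost bounded from below, a small $\epsilon$, and an initial error that is small relative to the first search direction. He left two issues open: an analysis that does not depend on the update pattern, and the best choice of step-size.

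His proof combines the state and adjoint iterations into one contraction. This does not carry over to asynchronous nodes. Asynchronous iterations are controlled in a maximum norm, and transposition turns that norm into a sum norm, which delays do not respect. Proposition 5.3 shows that the obstacle is real, even with a delay of one step. Our main result, Theorem 4.5, overcomes it. Informally, a *round* is a period in which all state and adjoint values are refreshed.

**Theorem 1.1:** Let $f$ and $e$ have bounded first and second derivatives, and let $e$ be bounded from below. Suppose that, for frozen $w$, the network settles locally to a continuous branch $x^*(w)$ under every update pattern, at a geometric rate uniform in $w$. Then there are explicit $\sigma_*,\eta_*>0$, independent of the pattern, with the following property. If the initial error is at most $\sigma_*$, and each parameter block uses a total step-size of at most $\eta_*$ per round, then $E(w(t))$ converges. If these totals are also bounded away from zero, then $\nabla E(w(t))\to0$, and the least squared gradient norm over $N$ rounds is $O(1/N)$.

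No stability assumption is made on the adjoint iteration, and the network may have several attractors. We complement the theorem as follows.

- The initial condition can be dropped under Flynn's hypotheses. It can also be dropped for globally settling networks if the search direction is suitably clipped (Theorem 4.6). Without clipping it cannot be dropped in general (Proposition 5.3).
- For maximum-norm contractions with rate $\beta\in[1/2,1)$, unit derivative bounds and delay bound $\tau$, the largest safe constant step-size has order $(1-\beta)^4/\tau$ (Section V).
- In networks with an adjustable bias at each node, linearized asynchronous stability is necessary for the conclusion to hold for all costs (Proposition 5.2). Only uniformity in $w$ separates this necessary condition from our sufficient one.

Unlike [1], we do not obtain descent of $E$ at every step. Section III replaces stepwise accuracy of the search direction by a criterion on accumulated errors. Section IV verifies the criterion by expanding both iterations along paths of the network.

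### A. Related Work

The method goes back to recurrent backpropagation [3], [4] and is known in design optimization as the one-shot method; see [5]. Convergence of the synchronous adjoint iteration at a fixed parameter is classical [6]. Flynn [2] later treated contractions in general norms, with a variable number of synchronous inner steps and an initial condition like that of [1].

Closely related single-loop methods are used in bilevel optimization with a strongly convex inner problem. Its condition number $\kappa$ plays the role of $(1-\beta)^{-1}$. The admissible outer step-size has been improved from order $\kappa^{-6}$ [7] to $\kappa^{-5}$ [8] and, with a projected adjoint variable, to $\kappa^{-4}$ [9]. Thus neither the $1/N$ rate nor the exponent four is new for synchronous methods. We obtain that exponent per round under arbitrary patterns. The asynchronous bilevel method of [10] is a different algorithm, based on cutting planes and a central server. The idea of balancing accumulated tracking errors against parameter movement appears, for synchronous methods, in [11], [12].

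Our model of computation and the use of rounds come from the theory of asynchronous iterations [13], [14]. Local convergence for a fixed map is treated in [15], and tracking of an externally driven fixed point in [16]. Our path sums are a graph version of the joint spectral $1$-radius [17]. We are not aware of an earlier convergence theorem for the coupled state, adjoint and parameter iterations under arbitrary node-level asynchrony.

## II. ASSUMPTIONS

There are $n$ nodes. Node $i$ has a state $x_i$ in an open convex set $X_i\subseteq\mathbb R^{d_i}$ and an adjoint variable $y_i\in\mathbb R^{d_i}$. Put $X=\prod_iX_i$ and $d=\max_i d_i$. The parameter lies in a Euclidean space $W$ and is divided into blocks $w_a$. The maps $f:X\times W\to X$ and $e:X\to\mathbb R$ are continuously differentiable.

We write $|\cdot|$ for Euclidean and operator norms. The maximum and the sum of the block norms of a vector are $\|\cdot\|_\infty$ and $\|\cdot\|_1$. Put $u=(x,w)$ and
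$$A_{ij}=\partial f_i/\partial x_j,\qquad B_{ia}=\partial f_i/\partial w_a,\qquad g_j=\nabla_j e.$$

A *run* starts from a finite history of values at times $t\le0$. At each time $t\ge0$, any subset of the following updates is performed, and the other variables keep their values:

$$x_i(t+1)=f_i(\hat u),\tag{2a}$$
$$y_j(t+1)=\sum_iA_{ij}(\hat u)^T\hat y_i+g_j(\hat x),\tag{2b}$$
$$w_a(t+1)=w_a(t)-\epsilon_a(t)[h_a(t)]_H,\qquad h_a(t)=\sum_iB_{ia}(\hat u)^T\hat y_i.\tag{2c}$$

Each block of each hatted argument, in each term, is read at its own arbitrary time, no later than $t$. Step-sizes are nonnegative, and $\epsilon_a(t)=0$ when block $a$ is idle. The map $[\cdot]_H$ is projection onto the ball of radius $H$ about zero. The unmodified method has $H=\infty$.

Every run is required to have *rounds* $0=t_0<t_1<\cdots$, meaning that for each $r\ge0$:

- every value $x_i(t)$ or $y_i(t)$ with $t\ge t_{r+1}$ was produced by an update that read only from times $\ge t_r$;
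- parameter updates at times $\ge t_{r+1}$ read only from times $\ge t_r$.

Rounds exist whenever each $x_i$ and $y_i$ is updated infinitely often and the reading times tend to infinity. Their lengths need not be bounded. Define
$$\eta_r^+=\max_a\sum_{t_r\le t<t_{r+1}}\epsilon_a(t),\qquad \eta_r^-=\min_a\sum_{t_r\le t<t_{r+1}}\epsilon_a(t).$$
The steps are *balanced* if $\sum_r\eta_r^-=\infty$ and $\eta_r^+=O(\eta_r^-)$. Iteration (1) is a run with one node, one parameter block, two time steps per round, and $\eta_r^\pm=\epsilon$.

**Assumption 2.1 (Settling):** There are a continuous map $x^*:W\to X$ with $f(x^*(w),w)=x^*(w)$, constants $C\ge1$ and $\beta\in[1/2,1)$, and radii $R_w\in(0,\infty]$, with the following property. Any run of (2a) with the parameter frozen at $w$, whose history is within $R<R_w$ of $x^*(w)$ in $\|\cdot\|_\infty$, satisfies
$$\|x(t)-x^*(w)\|_\infty\le C\beta^rR\qquad(t\ge t_r).$$
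Settling is *global* if $R_w=\infty$ for all $w$.

Below, $L\ge1$, and Lipschitz constants refer to $\|\cdot\|_\infty$ on the argument.

**Assumption 2.2 (Derivatives of the dynamics):** For all $i$ and $u$,
$$\sum_j|A_{ij}(u)|\le\Lambda,\quad \sum_a|B_{ia}(u)|\le L,\quad \sum_j\operatorname{Lip}A_{ij}\le L,\quad \sum_a\operatorname{Lip}B_{ia}\le L.$$

**Assumption 2.3 (Cost):** The function $e$ is bounded from below, $\sum_j\sup|g_j|\le L$, and $\sum_j\operatorname{Lip}g_j\le L$.

Bounded first and second derivatives give these inequalities for some $\Lambda$ and $L$. We allow $\Lambda>1$.

We call the network *contracting* if $\Lambda\le\beta$ and equilibria exist. Induction over rounds then gives global settling with $C=1$. In this case the arguments below also allow closed convex $X_i$, with $f$ and $e$ continuously differentiable on neighborhoods of their domains. Flynn's hypotheses are the contracting case with the whole state regarded as one node.

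## III. OPTIMIZATION CRITERIA

Consider times $T_0<T_1<\cdots$, and call $I_m=[T_m,T_{m+1}]$ an *epoch*. Put $w^m=w(T_m)$. With $t$ ranging over the updates of block $a$ in $[T_m,T_{m+1})$, define
$$D_m=\max_a\sum_t\epsilon_a(t)\,\bigl|[h_a(t)]_H\bigr|,\qquad S_m=\sum_a\sum_t\epsilon_a(t)\,\bigl|[h_a(t)]_H\bigr|^2,$$
$$\gamma_{a,m}=\max_t|h_a(t)-\nabla_aE(w^m)|,\qquad\gamma_m=\sum_a\gamma_{a,m},\qquad \mu_m=\min_a\sum_t\epsilon_a(t).$$
An empty maximum is zero. Thus $D_m$ measures parameter movement and $\gamma_m$ measures gradient error. Also put $V_m=\max_{t\in I_m}|\nabla E(w(t))|$. Given $m_0$, write $\|\cdot\|_{[N]}$ for the $\ell^2$ norm of a sequence over $m_0\le m\le N$.

**Proposition 3.1:** Let $E$ be bounded from below, with $\|\nabla E\|_1\le H_0$ and
$$\|\nabla E(w)-\nabla E(w')\|_1\le3\ell\|w-w'\|_\infty.$$
Let $0<H<\infty$. Suppose that in each epoch $m\ge m_0$ the step-sizes of each block total at most $\bar\eta=1/(1500\ell)$, and that for some $Z\ge0$,
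$$\|\gamma\|_{[N]}\le Z+720\ell\|D\|_{[N]}\qquad\text{for all }N\ge m_0.\tag{3}$$
Then $\sum D_m^2<\infty$, $E(w(t))$ has a limit $E_\infty$, and, with $\chi=\max\{1,H_0/H\}$,
$$\sum_{m\ge m_0}S_m\le4(E(w^{m_0})-E_\infty)+4\bar\eta Z^2,\tag{4}$$
$$\sum_{m\ge m_0}\mu_mV_m^2\le\chi^2\bigl(28(E(w^{m_0})-E_\infty)+36\bar\eta Z^2\bigr).\tag{5}$$
If also $\sum\mu_m=\infty$ and $D_m=O(\mu_m)$, then $\nabla E(w(t))\to0$.

*Proof:* Cauchy–Schwarz gives $D_m^2\le\bar\eta S_m$. Since $\langle h,[h]_H\rangle\ge|[h]_H|^2$, the Lipschitz property of $\nabla E$ gives
$$E(w^{m+1})-E(w^m)\le-S_m+\gamma_mD_m+2\ell D_m^2.\tag{6}$$
Put $S=\sum_{m=m_0}^NS_m$. Summing (6) and using (3),
$$S\le E(w^{m_0})-E(w^{N+1})+Z\sqrt{\bar\eta S}+722\ell\bar\eta S.$$
The last two terms total at most $\bar\eta Z^2+3S/4$, so
$$S\le4(E(w^{m_0})-E(w^{N+1}))+4\bar\eta Z^2.$$
Hence $D$ and $\gamma$ are square-summable, and the positive terms on the right of (6) are summable. Since $E$ is bounded from below, $E(w^m)$ converges, and (4) follows. On $I_m$ we have $|E(w(t))-E(w^m)|\le H_0D_m\to0$.

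Projection is nonexpansive, so at every update of block $a$ in epoch $m$,
$$|\nabla_aE(w^m)|\le\chi\bigl|[\nabla_aE(w^m)]_H\bigr|\le\chi\bigl(\bigl|[h_a(t)]_H\bigr|+\gamma_{a,m}\bigr).$$
Choose the update with the smallest right side, square, and sum over $a$. This gives $\mu_m|\nabla E(w^m)|^2\le2\chi^2(S_m+\bar\eta\gamma_m^2)$. Since $V_m\le|\nabla E(w^m)|+3\ell D_m$ and $18\ell^2\bar\eta^2\le1$,
$$\mu_mV_m^2\le\chi^2(5S_m+4\bar\eta\gamma_m^2).\tag{7}$$
By (3), $\bar\eta\|\gamma\|_{[N]}^2\le2\bar\eta Z^2+S/2$. Together with (4) and (7), this proves (5).

Finally, put $v_m=|\nabla E(w^m)|$. If $D_m=O(\mu_m)$, then $|v_{m+1}^3-v_m^3|\le9\ell V_m^2D_m$ is summable, so $v_m$ converges. If $\sum\mu_m=\infty$, the limit is zero by (5). Hence $V_m\to0$. ∎

## IV. TIME-SCALE SELECTION

We first express settling in a form that survives transposition. For a path $\pi=(i_0,\dots,i_k)$ of nodes, put
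$$A_\pi=A_{i_0i_1}\cdots A_{i_{k-1}i_k},$$
evaluated at $u^*(w)=(x^*(w),w)$. A path of length zero gives the identity. Let $\mathcal P_k(i)$ be the set of paths of length $k$ starting at $i$, and define
$$s_k(w)=\max_i\sum_{\pi\in\mathcal P_k(i)}|A_\pi|.$$

A *computation tree* of depth $k$ at node $i$ assigns an arbitrary leaf value in $X_{i_k}$ to each $\pi\in\mathcal P_k(i)$. A shorter path ending at $j$ receives the value of $f_j(\cdot,w)$ at the values of its $n$ one-step extensions. The root is the path $(i)$.

**Proposition 4.1:** Under Assumption 2.1, the following hold with $\Gamma=2dC$. For a contracting network they hold with $\Gamma=1$.

(T) If the leaves of a depth-$k$ tree are within $R<R_w$ of equilibrium, its root is within $\Gamma\beta^kR$ of equilibrium.

(P) $s_k(w)\le\Gamma\beta^k$ for all $k\ge0$ and all $w$.

*Proof:* The case $k=0$ is trivial. For $k\ge1$, realize the tree as a run. Store the leaves at distinct times in the history. In round $r$, compute the vertices of height $r+1$ one at a time from their children, then close the round with a synchronous update. The root appears after time $t_{k-1}$, so its error is at most $C\beta^{k-1}R\le2C\beta^kR$.

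Now differentiate the root with respect to the leaves at equilibrium. For all leaf perturbations $\zeta_\pi$,
$$\Bigl|\sum_{\pi\in\mathcal P_k(i)} A_\pi\zeta_\pi\Bigr|\le2C\beta^k\max_\pi|\zeta_\pi|.$$
The perturbations can be chosen independently. Therefore $\sum_\pi|A_\pi^Tv|\le2C\beta^k$ for every unit vector $v$. Summing over an orthonormal basis of $\mathbb R^{d_i}$ gives (P).

In the contracting case, both statements follow by induction on $k$. ∎

Fix any $\Gamma\ge1$ for which (P) holds. Let $K$ be the least positive integer with $\Gamma\beta^K\le1/16$, and set
$$M=\frac{L\Gamma}{1-\beta},\qquad \ell=LM^3,\qquad \eta_*=\frac1{1500K\ell},\qquad \sigma_*=\frac1{750M^2}.\tag{8}$$
Up to and including Theorem 4.5, we use Assumption 2.1 only through (P) and the existence of the continuous branch $x^*$.

**Proposition 4.2:** Under Assumptions 2.1–2.3, $y^*$ is well defined, $E$ is differentiable, $\|y^*\|_1\le M$ and $\|\nabla E\|_1\le LM$. If $\|w-w'\|_\infty=\delta$, then
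$$\|u^*(w)-u^*(w')\|_\infty\le M\delta,\quad \|y^*(w)-y^*(w')\|_1\le2M^3\delta,\quad \|\nabla E(w)-\nabla E(w')\|_1\le3\ell\delta.$$

*Proof:* By (P), the Neumann series for $(I-A)^{-1}$ at equilibrium has norm at most $M/L$ with respect to $\|\cdot\|_\infty$. Its transpose has the same bound with respect to $\|\cdot\|_1$. The implicit function theorem gives $Dx^*=(I-A)^{-1}B$. This yields the bounds on $y^*$ and $\nabla E=B^Ty^*$, and the Lipschitz bound on $u^*$.

With primes marking evaluation at $w'$,
$$y^*-y^{*\prime}=(I-A^T)^{-1}\bigl((A-A')^Ty^{*\prime}+g-g'\bigr).$$
Its norm is at most $(M/L)(LM^2+LM)\delta\le2M^3\delta$. The difference of the gradients then has norm at most $2LM^3\delta+LM^2\delta\le3\ell\delta$. ∎

The *initial error* of a run is
$$\sigma=\max_{t\le0}\|u(t)-u^*(w(0))\|_\infty+\sum_j\max_{t\le0}|y_j(t)-y_j^*(w(0))|.$$
Take $T_m=t_{mK}$, so that an epoch consists of $K$ rounds and $\bar\eta=K\eta_*$. Define
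$$p_m=\max_{t\in I_m}\|x(t)-x^*(w^m)\|_\infty,\qquad q_m=\sum_j\max_{t\in I_m}|y_j(t)-y_j^*(w^m)|,$$
and $z_m=q_m+24M^2p_m$. The maximum in $q_m$ is inside the sum because different nodes may be read at different times. We use the conventions
$$p_{-1}=q_{-1}=z_{-1}=0,\qquad D_{-1}=\sigma,\qquad\delta_m=D_{m-1}+D_m.$$

**Proposition 4.3:** Under Assumptions 2.1–2.3, let $m\ge0$ and put $U=2p_{m-1}+3M\delta_m$. If $MU\le1/16$, then
$$p_m\le\tfrac14p_{m-1}+2M\delta_m,\tag{9}$$
$$z_m\le\tfrac12z_{m-1}+57M^3\delta_m,\tag{10}$$
$$\gamma_m\le3L(z_{m-1}+6M^3\delta_m).\tag{11}$$

*Proof:* Let $J=I_{m-1}\cup I_m$, where $I_{-1}$ is the history. Stars denote evaluation at the equilibrium for $w^m$. Every parameter value in $J$ is within $\delta_m$ of $w^m$.

Take a value held at a time in $I_m$. Replace it by the update that produced it, and repeat to depth $K$. By the definition of rounds, all readings encountered lie in $J$. For $m\ge1$, every value above depth $K$ was produced by an update. For $m=0$, a branch may reach the history sooner. We then stop that branch and count the whole error of its last value as a remainder.

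*The state.* We show by induction on time that all states in $J$ are within $U$ of $x^*$. On $I_{m-1}$ the distance is at most $p_{m-1}+MD_{m-1}\le U$. An update whose readings satisfy the bound has the form
$$x_i-x_i^*=\sum_jA^*_{ij}(\hat x_j-x_j^*)+b_i,\qquad |b_i|\le L\delta_m+LU^2/2.$$
This remainder bound also covers stopped branches, since $\sigma\le\delta_0$. Expanding to depth $K$ and using (P), the error at a time in $I_m$ is at most
$$\Gamma\beta^KU+\frac ML\Bigl(L\delta_m+\frac{LU^2}2\Bigr)\le\frac U8+M\delta_m\le\frac14p_{m-1}+2M\delta_m\le U.$$
This closes the induction and proves (9).

*The adjoint.* Put $\Xi_j=\max_{t\in J}|y_j(t)-y_j^*|$ and $Q=\sum_j\Xi_j$. By Proposition 4.2,
$$Q\le q_m+q_{m-1}+2M^3D_{m-1}\le q_m+q_{m-1}+\tfrac23M^2U.\tag{12}$$
An update has the form
$$y_j-y_j^*=\sum_i(A_{ij}^*)^T(\hat y_i-y_i^*)+b_j,$$
where $|b_j|\le\bar b_j$ for
$$\bar b_j=U\Bigl(\sum_i(\operatorname{Lip}A_{ij})(|y_i^*|+\Xi_i)+\operatorname{Lip}g_j\Bigr).$$
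If $m=0$, add to $\bar b_j$ the largest error of $y_j$ in the history, to cover stopped branches. In either case,
$$\sum_j\bar b_j\le LU(2M+Q)+\delta_m.$$

Expanding to depth $K$ now follows paths backwards. For $t\in I_m$,
$$|y_j(t)-y_j^*|\le\sum_i\sum_{\substack{\pi\in\mathcal P_K(i)\\ \pi\text{ ends at }j}}|A_\pi|\,\Xi_i+\sum_{k<K}\sum_i\sum_{\substack{\pi\in\mathcal P_k(i)\\ \pi\text{ ends at }j}}|A_\pi|\,\bar b_i.$$
The right side does not depend on $t$. Summing over $j$ removes the restriction on the endpoint, so (P) applies:
$$q_m\le\frac Q{16}+MU(2M+Q)+M\delta_m\le\frac Q8+\frac73M^2U.$$
Together with (12), this gives
$$Q\le2q_{m-1}+4M^2U,\qquad q_m\le\tfrac14q_{m-1}+3M^2U.$$
Substitute the definition of $U$ in the second inequality and add $24M^2$ times (9). The result is (10).

*The search direction.* Parameter updates in epoch $m$ read from $J$. Hence
$$\gamma_m\le LU(M+Q)+LQ\le L(3q_{m-1}+6M^2U)\le3L(z_{m-1}+6M^3\delta_m),$$
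where we used $U\le1/16$ and the bound on $Q$. ∎

**Corollary 4.4:** Let Assumptions 2.1–2.3 hold and let $H<\infty$. Suppose that for some $m_0\ge0$,
$$\eta_r^+\le\eta_*\quad(r\ge m_0K),\qquad D_m\le\sigma_*\quad(m\ge m_0-1),\qquad p_{m_0-1}\le\frac1{40M}.$$
Then $p_m\le1/(40M)$ and (9)–(11) hold for all $m\ge m_0$. Moreover, Proposition 3.1 applies with $H_0=LM$ and
$$Z=6Lz_{m_0-1}+360\ell D_{m_0-1},$$
and $z_m\to0$.

*Proof:* We have $\delta_m\le1/(375M^2)$. If $p_{m-1}\le1/(40M)$, then $MU\le1/20+3/375<1/16$, and (9) gives $p_m\le1/(40M)$. This proves the first assertion by induction.

Iterating (10) and applying Young's convolution inequality,
$$\|(z_{m-1})_m\|_{[N]}\le2z_{m_0-1}+114M^3\|\delta\|_{[N]}.\tag{13}$$
Also $\|\delta\|_{[N]}\le D_{m_0-1}+2\|D\|_{[N]}$. Substitution in (11) gives (3). Proposition 3.1 makes $D$ square-summable, so $z_m\to0$ by (13). ∎

We can now prove the main theorem, which concerns the method without clipping.

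**Theorem 4.5:** Let Assumptions 2.1–2.3 hold, let $H=\infty$, and define the constants by (8). Every run with $\sigma\le\sigma_*$ and $\eta_r^+\le\eta_*$ for all $r$ has the following properties.

(a) $E(w(t))$ converges, $x(t)-x^*(w(t))\to0$, and $y(t)-y^*(w(t))\to0$.

(b) The gradients satisfy
$$\sum_{r\ge0}\eta_r^-|\nabla E(w(t_r))|^2\le28\bigl(E(w(0))-\inf E\bigr)+3200LM^3\sigma^2.$$

(c) If the steps are balanced, then $\nabla E(w(t))\to0$.

*Proof:* Consider the run with the same history, update times, reading times and step-sizes, but with $H=2LM$. For this run, $D_m\le K\eta_*H=\sigma_*$, so Corollary 4.4 applies with $m_0=0$.

Since $z_{-1}=0$, inequality (10) gives $z_m\le114M/375$ for all $m$. By (11),
$$\gamma_m\le\frac{360}{375}LM<LM.$$
As $|\nabla_aE|\le LM$, every search direction satisfies $|h_a(t)|<H$. Clipping is therefore never active, and the two runs coincide.

Part (a) follows from Proposition 3.1, Proposition 4.2, and $z_m,D_m\to0$. For (b), use (5) with $\chi=1$ and $Z=360\ell\sigma$, noting that
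$$\mu_m\ge\sum_{mK\le r<(m+1)K}\eta_r^-.$$
Balanced steps give $\sum\mu_m=\infty$ and $D_m=O(\mu_m)$, which proves (c). ∎

For arbitrary initial histories, take $\Gamma$ as in Proposition 4.1, so that (T) also holds. Put
$$G=\sum_{k<K}\Lambda^k,\qquad H_*=\min\{2LM,\;2M^2/G\}.$$

**Theorem 4.6:** Let Assumptions 2.1–2.3 hold, together with one of the following:

(i) settling is global, $0<H<\infty$, and $\eta_r^+\le\eta_*\min\{1,H_*/H\}$ for all large $r$;

(ii) $\sum_j\sup_u|A_{ij}(u)|\le\beta$ for every $i$, $H=\infty$, and $\eta_r^+\le\eta_*$ for all large $r$, with $\Gamma=1$.

Then, from every initial history, (a) and (c) of Theorem 4.5 hold and the series in (b) is finite.

*Proof:* (i) For $m\ge1$, expand a state in $I_m$ to depth $K$. Replacing all parameter readings in this tree by $w^m$ changes the root by at most $GL\delta_m$. By (T),
$$p_m\le\tfrac1{16}(p_m+p_{m-1}+M\delta_m)+GL\delta_m.$$
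For large $m$ we have $D_m\le K\eta_*H_*\le\sigma_*$, and both $M\delta_m$ and $GL\delta_m$ are at most $1/(375M)$. Hence
$$\limsup p_m\le\frac{17}{14\cdot375M}<\frac1{40M}.$$
Corollary 4.4 applies for a large $m_0$, and the conclusions follow as before.

(ii) Put $\bar A_{ij}=\sup|A_{ij}|$ and $\bar g_j=\sup|g_j|$. Let $\bar y_j$ be the largest value of $|y_j|$ in the history. By induction on time, the vector $(|y_j(t)|)_j$ is bounded entrywise by $(I-\bar A^T)^{-1}(\bar g+\bar y)$.

The finite vector $v_j=\limsup_t|y_j(t)|$ satisfies $v\le\bar A^Tv+\bar g$. Summing its entries gives $\sum_jv_j\le L/(1-\beta)=M$. Thus eventually $|h_a(t)|<2LM$ for all $a$.

We may take $\Lambda=\beta$, so that $G\le M/L$ and $H_*=2LM$. Restart the run at a late round, regarding the past as its history. It is then a run clipped at $H_*$, and (i) applies. ∎

For one node, the hypothesis on $A$ in (ii) is Flynn's contraction assumption. Theorem 4.6 therefore contains [1, Theorem 4.5], without its initial condition or its prescribed update pattern.

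For analytic data, the standard Łojasiewicz argument [18] also gives convergence of the parameters.

**Corollary 4.7:** In Theorem 4.5 or 4.6, suppose that $f$ and $e$ are real analytic, $w(t)$ is bounded, and $\liminf\eta_r^->0$. Then $w(t)$ converges to a stationary point of $E$.

*Proof:* The function $E$ is analytic by the implicit function theorem. It equals $E_\infty$ on the compact set of limit points of $w(t)$. The Łojasiewicz inequality and a finite cover of this set give $\theta\in[1/2,1)$ such that, for large $m$,
$$|E(w^m)-E_\infty|^\theta\le c|\nabla E(w^m)|.$$
Here and below, $c$ denotes constants independent of $m$.

Put $\omega_m=(S_m+z_{m-1}^2+D_{m-1}^2)^{1/2}$ and $\Omega_m=\sum_{k\ge m}\omega_k^2$. Corollary 4.4 applies with any large $m$ in place of $m_0$. From (4) and (13),
$$\Omega_m\le c(|E(w^m)-E_\infty|+\omega_m^2).$$
From (7) and (11), $|\nabla E(w^m)|\le c\omega_m$. Since $\omega_m\to0$, we obtain $\Omega_m^\theta\le c\omega_m$. Concavity then gives
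$$\omega_m\le c(\Omega_m^{1-\theta}-\Omega_{m+1}^{1-\theta}).$$
Thus $\sum D_m<\infty$, and $w(t)$ converges. The limit is stationary by (c). ∎

## V. STEP-SIZE AND INITIAL CONDITION CONSTRAINTS

### A. The step-size

A run has *delay bound* $\tau$ if every variable is updated at least once in any $\tau$ consecutive steps, and all readings are fewer than $\tau$ steps old. Then $t_r=2\tau r$ defines rounds. A constant step-size $\epsilon>0$ is balanced, and $\epsilon\le\eta_*/(2\tau)$ suffices.

For a contracting network, $M=L/(1-\beta)$ and $K\le3.3/(1-\beta)$. The step-size condition of Theorem 4.5 therefore holds when
$$\epsilon\le\frac{(1-\beta)^4}{10^4L^4\tau}.\tag{14}$$

Unbounded delays can be handled without knowing any constants. Suppose every variable is updated at every step, and readings at time $t$ eventually come from times $\ge\vartheta t$, for an unknown $\vartheta\in(0,1)$. Rounds can then be chosen with $t_{r+1}/t_r$ bounded for $r\ge1$. The steps
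$$\epsilon_a(t)=\frac1{(t+2)\log(t+2)}$$
are balanced and satisfy $\eta_r^+\to0$. With $H=1$, Theorem 4.6(i) applies to every globally settling problem satisfying Assumptions 2.2 and 2.3.

The dependence on $\beta$ and $\tau$ in (14) is optimal.

**Proposition 5.1:** Let $\beta\in[1/2,1)$, let $\tau\ge1$ be an integer, and let $\epsilon\ge32(1-\beta)^4/\tau$. There is a one-node problem satisfying Assumptions 2.1–2.3 with $\Lambda=\beta$ and $L=1$, and unclipped runs with step-size $\epsilon$, delay bound $\tau$ and arbitrarily small initial error, for which $\nabla E(w(t))\not\to0$.

*Proof:* Put $\alpha=1-\beta$ and $b=1-2\alpha$. Choose a smooth $\phi$ with $\phi(s)=s^2/2$ near zero, $|\phi'|\le\alpha$ and $|\phi''|\le1$. Choose a bounded smooth $\psi$ with $\psi(s)=s$ near zero and $|\psi'|,|\psi''|\le1$. For a single node with two coordinates, and $\lambda\in(0,1]$, let
$$f(x,w)=(bx_1+w,\;bx_2+\lambda\phi(x_1)),\qquad e(x)=\psi(x_2).$$
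The assumptions hold, and $E(w)=\lambda w^2/(16\alpha^3)$ near zero.

Update every variable at every step, always reading from the latest multiple of $\tau$. Start with $y_2=1/(2\alpha)$. While $x$ is small, $y_2$ stays constant, and over $\tau$ steps
$$x_1^+=bx_1+w,\qquad y_1^+=by_1+\frac{\lambda}{2\alpha}x_1,\qquad w^+=w-\tau\epsilon y_1.$$
The characteristic polynomial is $(\zeta-1)(\zeta-b)^2+\tau\epsilon\lambda/(2\alpha)$.

Let $\nu\in(0,1)$ solve $\nu+\nu^2=2\alpha$. Expansion verifies that
$$(\zeta-1)(\zeta-b)^2+\nu^3(2+\nu)=\bigl(\zeta^2-(2-\nu^2)\zeta+1\bigr)(\zeta-b+\nu).$$
Since $\nu^3(2+\nu)\le16\alpha^3$, the choice $\lambda=2\alpha\nu^3(2+\nu)/(\tau\epsilon)$ lies in $(0,1]$. The system then has a nonreal eigenvalue $\zeta$ of modulus one, and a solution with $w(k\tau)=c\operatorname{Re}\zeta^k$.

Start $x_2$ at zero, so that it remains $O(c^2)$. For small $c>0$, the run stays in the region where the linear equations are exact. Its initial error is $O(c)$, and its gradient does not tend to zero. ∎

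### B. The stability assumption

Under Assumption 2.2, and given a continuous equilibrium branch, (P) is equivalent to settling, up to a change of constants. One direction is Proposition 4.1. For the other, apply the state part of Proposition 4.3 to a frozen run with initial state error $R\le\sigma_*$. It gives $p_m\le2MR\,4^{-m}$.

The sequence $s_k(w)$ is submultiplicative, so
$$\rho(w)=\lim_k s_k(w)^{1/k}=\inf_{k\ge1}s_k(w)^{1/k}$$
exists. Property (P) is the condition $\rho(w)<1$, with constants uniform in $w$. For one node, $\rho$ is the spectral radius of $A$. For scalar nodes it is the spectral radius of $(|A_{ij}|)$, as in [13].

**Proposition 5.2:** Let $X=W=\prod_i\mathbb R^{d_i}$, with one parameter block per node. Let $f(x,w)=\phi(x)+w$ satisfy Assumption 2.2 and have a continuous equilibrium branch $x^*$. Suppose $\rho(w_0)\ge1$ for some $w_0$. Put $x_0=x^*(w_0)$ and $e(x)=\sqrt{1+|x-x_0|^2}$. For every $\eta>0$ and $H\in(0,\infty]$, there are runs with $\eta_r^\pm=\eta$, and histories arbitrarily close to the equilibrium $(x,y,w)=(x_0,0,w_0)$, for which $E(w(t))$ does not converge.

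*Proof:* Evaluate $A$ at $(x_0,w_0)$. Let $Y_j^0$ consist of zero and the vectors $\pm c$ times a coordinate vector of $\mathbb R^{d_j}$. Define the Minkowski sums
$$Y_j^{k+1}=\sum_iA_{ij}^TY_i^k.$$
These sets are finite and symmetric, and they contain zero. For a coordinate vector $v$ of $\mathbb R^{d_j}$,
$$\max_{y\in Y_j^k}\langle v,y\rangle\ge\frac c{\sqrt d}\sum_{\substack{\pi\text{ of length }k\\ \text{ending at }j}}|A_\pi v|.$$
Sum over $j$ and $v$, and use $s_k(w_0)\ge1$. For every $k$, some element of some $Y_j^k$ has norm at least $c'=c/(nd^{3/2})$.

Let the history have $(x,w)=(x_0,w_0)$ and contain every element of every $Y_j^0$. In round $k$, read $(x,w)$ only at the start of the round, when it equals $(x_0,w_0)$. Since $g(x_0)=0$, the nodes can compute every element of every $Y_j^{k+1}$ from the values of the preceding round.

Choose $j$ and $y\in Y_j^{k+1}$ with $|y|\ge c'$. Block $j$ takes two steps of size $\eta/2$, reading first $y$ and then $-y$. The other blocks take two such steps reading zero. The parameter returns to $w_0$. Close the round by recomputing all state and adjoint variables from values held in this round.

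Between the two parameter steps,
$$\tfrac\eta2\min\{H,c'\}\le\|w-w_0\|_\infty\le(1+\Lambda)\|x^*(w)-x_0\|_\infty.$$
Thus in every round $E$ rises above $E(w_0)=1$ by at least a fixed amount and then returns to $1$. ∎

Consider in particular $f(x,w)=Ax+w$ with $I-A$ invertible. Positive thresholds for which Theorem 4.5(a) holds exist for every admissible cost if and only if $\rho<1$.

The division into nodes matters. The matrix
$$A=\frac35\begin{pmatrix}1&-1\\1&1\end{pmatrix}$$
is a Euclidean contraction. If its coordinates are separate nodes, however, then $\rho=6/5$. Euclidean contraction alone therefore does not permit arbitrary coordinate updates.

### C. The initial condition

In Theorem 4.6(ii), the supremum cannot be moved outside the sum.

**Proposition 5.3:** There is a contracting three-node problem with $\Lambda=1/2$, satisfying Assumptions 2.1–2.3, with the following property. For every constant step-size $\epsilon>0$, some unclipped run has $E'(w(t))=1$ for all $t$, although every variable is updated at every step and no reading is more than one step old.

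*Proof:* Take scalar nodes and a scalar parameter, with
$$f_1=f_2=\tfrac12(\cos^2w\,\sin x_1+\sin^2w\,\sin x_2)+\tfrac14\sin4w,$$
$$f_3=\tfrac14\sin4w,\qquad e(x)=\sin x_3.$$
Choose $c$ so that $\epsilon(2c+1)=\pi/2$. We claim that
$$x(t)=0,\qquad y(t)=(c,c,1),\qquad w(t)=-t\pi/2\qquad(t\ge-1)$$
is a run.

At these points $f=0$ and $\partial f_i/\partial w=1$. The state update, the update of $y_3$, and the parameter update therefore hold. One of $w(t),w(t-1)$ lies in $\pi\mathbb Z$, and the other lies in $\pi/2+\pi\mathbb Z$. Let the update of $y_1$ read the former and that of $y_2$ read the latter. Both return $(y_1+y_2)/2=c$.

Finally, $E(w)=\sin(\tfrac14\sin4w)$ has derivative $1$ on $(\pi/2)\mathbb Z$. ∎

## VI. EXAMPLES

### A. A contracting ring

The experiments in [1] use the ring $f_i(x,w)=v_i\sin x_{i-1}+w_i$, with $|v_i|=3/4$. For a target $\bar x$, take the averaged cost
$$e(x)=\frac1n\sum_i\log\cosh(x_i-\bar x_i).$$
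The hypothesis on $A$ in Theorem 4.6(ii) holds with $\beta=3/4$. We have $L=1$, $M=4$, $K=10$ and $\eta_*=1/960000$ for every ring size. With balanced steps below this threshold per round, the gradient tends to zero from every initial history, even when the units run independently.

### B. A ring with several attractors

Keep the cost and take
$$f_i(x,w)=3\tanh x_{i-1}+\tfrac12\sin w_i.$$
For every $w$, the boxes $[2,4]^n$ and $[-4,-2]^n$ are invariant. On each, $f$ contracts in the maximum norm with rate $3\operatorname{sech}^2(2)<1/2$. There are therefore at least two continuous equilibrium branches, so $f$ is not a contraction of $\mathbb R^n$ in any metric. Along either branch, (P) holds with $\Gamma=1$ and $\beta=1/2$, and Theorem 4.5 applies.

## VII. CONCLUSION

For problems with bounded derivatives and a cost bounded from below, uniform local settling of the network is enough for the one-step adjoint method to converge under every update pattern with rounds. The method must start near equilibrium and use small, balanced steps. This gives the pattern-independent analysis suggested in [1]. For contracting networks it also determines the worst-case order of the step-size in the contraction rate and the delay.

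The numerical constants are conservative: (14) and Proposition 5.1 differ by a large absolute factor. Proposition 5.2 also allows rounds of unbounded length, so a fixed delay bound may admit a weaker stability assumption. Finding the exact constant and that weaker assumption are left open.
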